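# Unbalanced Descent and the Codimension of the Gauss Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading asymptotics of the least codimension in which the Gauss equation of submanifold geometry can be solved for every curvature tensor in dimension $n$. It is $\frac{3-\sqrt3}{6}n^2+O(n^{8/5})\approx0.2113\,n^2$, whereas the classical upper bounds are asymptotic to $n^2/2$. We treat a second fundamental form as a cloud of weighted particles and its curvature as a mean embedding. Because the total mass is free, Unbalanced Sobolev Descent can start from a heavy cloud of zero curvature, and it reaches any target if the Sobolev-Fisher operator of that cloud is invertible. We construct such a cloud with an asymptotically optimal number of particles. A block construction removes most of the null space of the operator, and a birth step removes the rest. The same construction shows that, in every fixed degree, the Choi–Lam–Reznick upper bound on Pythagoras numbers of real forms is asymptotically sharp as the number of variables grows.

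## 1 Introduction

The second fundamental form of an $n$-dimensional submanifold of $\mathbb R^{n+r}$ at a point is a list of symmetric $n\times n$ matrices $h^1,\dots,h^r$. It determines the curvature tensor through the Gauss equation:

$$R_{ijkl}=\sum_{a=1}^r\left(h^a_{ik}h^a_{jl}-h^a_{il}h^a_{jk}\right).\tag{1}$$

Solvability of (1) is the first necessary condition for an isometric immersion in codimension $r$. How large must $r$ be before this condition excludes no curvature tensor?

The Janet–Cartan theorem [2] implies that $r=\binom n2$ suffices, and Berger, Bryant and Griffiths [3] lowered this to $\binom{n-1}2+2$. Counting parameters rules out only $r$ below about $0.2113\,n^2$. Closing the gap raises two difficulties. One has to show that the parameter count is attained. One also has to reach every real tensor, with no signs allowed in (1), so a result for generic tensors is not enough.

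In this paper we approach (1) through a scaling argument, which we phrase in terms of the Unbalanced Sobolev Descent (USD) of Mroueh and Rigotti [1]. USD moves and reweighs particles using a witness function, obtained by applying an inverse Sobolev-Fisher operator to a difference of mean embeddings. It does not require the source to have the mass of the target. We use this freedom to start from a source so heavy that the target is a small perturbation of it. The problem becomes one of designing a source with few particles, zero curvature and an invertible operator.

We construct such a source and conclude that the parameter count gives the right leading constant. We then apply the construction to signed decompositions of curvature tensors and to sums of squares. All proofs are in Appendix B.

## 2 The Gauss Equation as Moment Matching

### 2.1 Curvature as a Mean Embedding

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices, of dimension $m=\binom{n+1}2$. Let $\mathcal K$ be the space of algebraic curvature tensors, defined by

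$$R_{ijkl}=-R_{jikl}=R_{klij},\qquad R_{ijkl}+R_{iklj}+R_{iljk}=0.$$

Its dimension is $n^2(n^2-1)/12=\binom{m+1}2-\binom{n+3}4$. Both spaces carry the entrywise inner product. Our feature map is

$$\Phi:\mathcal S\to\mathcal K,\qquad \Phi(h)_{ijkl}=h_{ik}h_{jl}-h_{il}h_{jk}.$$

A cloud $q=\sum_{a=1}^r w_a\delta_{h^a}$ with weights $w_a>0$ has mean embedding

$$\mu(q)=\sum_a w_a\Phi(h^a)=\sum_a\Phi(\sqrt{w_a}\,h^a).$$

Solving (1) therefore means finding a cloud of $r$ particles, of any total mass, with $\mu(q)=R$.

**Definition 1 (Gauss Codimension).** Let $\rho(n)$ be the least $r$ such that (1) has a real solution for every $R\in\mathcal K$. Let $\nu(n)\le\rho(n)$ be the least $r$ such that every $R\in\mathcal K$ has the form $\sum_{a=1}^r\pm\Phi(h^a)$.

### 2.2 Counting Parameters

Throughout the paper,

$$\kappa=\frac12-\frac1{\sqrt{12}}=\frac{3-\sqrt3}{6}.$$

The standard dimension count gives the following bound.

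**Proposition 1 (Lower Bound).** *If $r\le m$ and $\binom{m-r+1}2>\binom{n+3}4$, then the tensors $\sum_{a=1}^r\pm\Phi(h^a)$ form a set of measure zero in $\mathcal K$. Consequently*

$$\rho(n)\ge\nu(n)\ge m-\sqrt{2\tbinom{n+3}4}=\kappa n^2-O(n).$$

**Remark.** The constant is irrational because rotations of the normal space preserve (1). They waste $\binom r2$ of the $rm$ parameters, so the count is quadratic in $r$.

## 3 Unbalanced Descent from a Heavy Flat Source

### 3.1 Constructing the Flow

Let $J_h:\mathcal S\to\mathcal K$ be the differential of $\Phi$ at $h$, and fix $\alpha\ge0$. The Sobolev-Fisher operator of [1], without regularization, is

$$A(q)=D(q)+\alpha C(q),\qquad D(q)=\sum_a w_aJ_{h^a}J_{h^a}^*,\qquad C(q)=\sum_a w_a\Phi(h^a)\otimes\Phi(h^a).$$

When $A(q_t)$ is invertible, the witness for a target $R$ is $u_t=A(q_t)^{-1}(R-\mu(q_t))$. The descent is

$$\dot h^a=J_{h^a}^*u_t\quad\text{(advection)},\qquad \dot w_a=\alpha\langle u_t,\Phi(h^a)\rangle\,w_a\quad\text{(reaction)}.\tag{2}$$

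**Definition 2 (Flat and Nondegenerate Sources).** A cloud $q$ is *flat* if $\mu(q)=0$. It is *nondegenerate* if $A(q)$ is invertible.

### 3.2 The Descent Reaches Every Curvature Tensor

Multiplying the weights of a flat cloud by $\tau$ keeps it flat and divides the witness by $\tau$. For large $\tau$ the particles barely move, so the operator stays invertible along the whole path.

**Theorem 1 (Descent from a Heavy Flat Source).** *Let $q$ be a flat nondegenerate cloud of $r$ particles. There is $c>0$ such that, for every $R\in\mathcal K$ and $\tau>c\|R\|$, the flow (2) started at $\tau q$ exists for all time and satisfies*

$$\mu(q_t)=(1-e^{-t})R.$$

*The particles and weights converge to a cloud $q_\infty$ with $\mu(q_\infty)=R$, which depends smoothly on $R$ for fixed $\tau$. In particular, $\rho(n)\le r$.*

**Remarks.** a) The convergence result of [1] assumes a condition on the null space of $A$ along the descent. Here only the source has to be checked. b) Any $\alpha\ge0$ is allowed. The feature of the unbalanced setting that we need is the free total mass.

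### 3.3 Understanding the Null Space: Quadratic Relations

Matrices of rank one have zero curvature. Hence every finite set $Z\subset\mathbb R^n$ gives a flat source

$$q_Z=\sum_{z\in Z}\delta_{zz^\top}.$$

Its nondegeneracy is a question about polynomials. We give the definition in every degree, for use in Section 6.

**Definition 3 (Quadratic Relations).** Let $P_d$ be the space of real forms of degree $d$ in $n$ variables, and let $I_d(Z)\subset P_d$ consist of those vanishing on $Z$. Define $\mathrm{Rel}_d(Z)$ as the kernel of the multiplication map $S^2I_d(Z)\to P_{2d}$.

Equivalently, $\mathrm{Rel}_d(Z)$ is the space of polynomials $F(x,y)$ of bidegree $(d,d)$ satisfying

$$F(x,y)=F(y,x),\qquad F(x,x)=0,\qquad F(z,\cdot)=0\ \text{ for all }z\in Z.\tag{3}$$

Indeed, the last condition says that $F\in I_d(Z)\otimes P_d$, and symmetry then gives $F\in S^2I_d(Z)$.

**Proposition 2 (Null Space of the Operator).** *The map sending $u\in\mathcal K$ to $F_u(x,y)=\sum u_{ijkl}x_iy_jx_ky_l$ embeds $\ker A(q_Z)$ in $\mathrm{Rel}_2(Z)$. In particular, $q_Z$ is nondegenerate if $\mathrm{Rel}_2(Z)=0$.*

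## 4 Nondegenerate Sources with Few Particles

We now look for a set of about $\kappa n^2$ points whose quadrics have no quadratic relation.

### 4.1 Particles Supported on Two Blocks

Divide the variables into blocks, and let $B_i$ be the space of linear forms in block $i$. For a set $S$ of blocks, $B_S=\bigotimes_{i\in S}B_i$ is the space of multilinear forms in these blocks.

Call a subspace of $B_S$ *admissible* if it consists of all the forms that vanish at some finite set of real points. Every subspace spanned by monomials is admissible: use one tuple of basis vectors for each omitted monomial. An admissible subspace of codimension $c$ is cut out by $c$ points. We call it *generic* when these points are generic in the Zariski sense.

Particles supported on two blocks $i,j$ cut out an admissible space $I_{ij}\subset B_i\otimes B_j$. Almost all quartic monomials involve four different blocks, and there are three ways to pair four blocks. The next lemma shows that the three resulting spaces of products can be independent whenever their dimensions allow it.

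**Lemma 1 (Four Blocks).** *Let $a,b$ be positive integers with $3\mid b$, $3a\ge b$ and $3a^2\le b^2$. Let $B_1,\dots,B_4$ have dimension $b$. For generic admissible subspaces $I_{ij}\subset B_i\otimes B_j$ of dimension $ab$, the sum*

$$I_{12}\otimes I_{34}+I_{13}\otimes I_{24}+I_{14}\otimes I_{23}\subset B_1\otimes B_2\otimes B_3\otimes B_4$$

*is direct.*

### 4.2 The Birth Step

The relations that survive involve a repeated block, and they form a space of dimension $o(n^4)$. We remove them by adding particles. The following lemma is essentially due to Blekherman, Sinn, Smith and Velasco [9].

**Lemma 2 (Birth of Particles).** *For every $d$ and every finite $Z\subset\mathbb R^n$, there is $Z'\supset Z$ with*

$$\mathrm{Rel}_d(Z')=0\qquad\text{and}\qquad|Z'|\le|Z|+\sqrt{2\dim\mathrm{Rel}_d(Z)}.$$

### 4.3 The Parameter Count Is Attained

Taking blocks of size about $n^{1/5}$ gives the source we need.

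**Theorem 2 (Points without Quadratic Relations).** *There is $Z\subset\mathbb R^n$ with $|Z|\le\kappa n^2+O(n^{8/5})$ and $\mathrm{Rel}_2(Z)=0$.*

Theorem 2, Proposition 2 and Theorem 1 bound $\rho(n)$ from above. Proposition 1 bounds $\nu(n)$ from below. Together they give our main result.

**Theorem 3 (Codimension of the Gauss Equation).** *There is an absolute constant $C$ such that, for all $n\ge2$,*

$$\frac{3-\sqrt3}{6}\,n^2-Cn\ \le\ \nu(n)\ \le\ \rho(n)\ \le\ \frac{3-\sqrt3}{6}\,n^2+Cn^{8/5}.$$

## 5 Relation to Previous Work

Table 1 in Appendix A compares our bounds with earlier ones. The closest work is that of Berger, Bryant and Griffiths [3], and we know of no earlier upper bound on $\rho(n)$ or $\nu(n)$ with leading constant below $1/2$. Obstructions in small codimension were studied by Agaoka [4]. The general theorem of Blomenhofer and Casarotti [10] on generic ranks does not help here, since its bound $\dim\mathcal K/m+m$ exceeds $m$.

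The flow (2) and its operator come from [1]. The existence statement in Theorem 1 also follows from the implicit function theorem and scaling. That argument is classical for the Gauss equation [2, 3], and Buczyński and Michałek [11] use regular decompositions of zero to bound maximal tensor rank. The small motion of a heavily scaled model is the lazy regime of Chizat, Oyallon and Bach [12]. Our contribution is the source: the reduction to quadratic relations and the construction of Section 4.

The least number of general points with $\mathrm{Rel}_d(Z)=0$ is the *quadratic persistence* of the Veronese variety [9]. Its value is predicted by a conjecture of Iarrobino and Kanev [8], which we do not assume. Slicing one tensor factor, as in our proof of Lemma 1, is a device used by Abo, Ottaviani and Peterson [13] and by He, Li, Sun and Zhang [14]. Our extension to higher degree organizes the slicing as a pipage rounding [15].

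## 6 Applications

**Isometric Immersions to Second Order.** Let $r=\kappa n^2+O(n^{8/5})$ be the size of our source, and let $g$ be any smooth metric near a point $p$. Solve (1) for the curvature at $p$. The graph of $x\mapsto\left(\tfrac12x^\top h^ax\right)_{a\le r}$ has that curvature at the origin. Identifying normal coordinates on the two manifolds gives a local embedding in $\mathbb R^{n+r}$ whose induced metric is $g+O(|x|^3)$.

By the smooth dependence in Theorem 1, applied in an orthonormal frame, (1) also has a smooth solution on a whole neighborhood of $p$. From codimension $r$ onward, any local obstruction to isometric immersion must therefore involve the Codazzi or Ricci equations.

**Signed Decompositions of Curvature Tensors.** Díaz-Ramos, Fiedler, García-Río and Gilkey [5] studied $\nu(n)$ and proved $n/2\le\nu(n)\le n(n+1)/2$. Theorem 3 determines its asymptotics. It also shows that allowing signs lowers the worst-case number of terms by at most $O(n^{8/5})$.

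**Pythagoras Numbers of Real Forms.** Let $p(n,2d)$ be the least $p$ such that every sum of squares in $P_{2d}$ is a sum of $p$ squares. Choi, Lam and Reznick [6] proved that

$$\binom{p(n,2d)+1}2\le\binom{n+2d-1}{2d}.\tag{4}$$

Their lower bound has a smaller leading constant. Scheiderer [7] derived stronger lower bounds from forms vanishing on point sets. In four or more variables, his general bounds are conditional on the Iarrobino–Kanev conjecture. Our point sets make his argument unconditional, to leading order, when the degree is fixed.

**Theorem 4 (Pythagoras Numbers in Fixed Degree).** *For every fixed $d\ge2$, as $n\to\infty$,*

$$p(n,2d)=(1+o(1))\sqrt{\frac2{(2d)!}}\;n^d.$$

*For quartics, $p(n,4)=n^2/\sqrt{12}+O(n^{8/5})$.*

## 7 Conclusion

We wrote the Gauss equation as an unbalanced moment matching problem and solved it by a scaling argument, phrased as descent from a heavy flat source. The least codimension that works for every curvature tensor agrees with the parameter count up to $O(n^{8/5})$. The same construction gives the leading term of the Pythagoras number in each fixed degree. The exact values of $\rho(n)$ and $p(n,2d)$ remain open, and we have no reason to think that the exponent $8/5$ is optimal.

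## Broader Impact Statement

This work is theoretical. It applies a particle method from machine learning to questions in geometry and real algebra, and we foresee no direct societal effects.

---

# Supplementary Material

## A Summary Table

| Quantity | Parameter count | Earlier upper bound | This paper |
|---|---|---|---|
| $\rho(n)$ and $\nu(n)$ | $\left(\frac12-\frac1{\sqrt{12}}\right)n^2$ | $\frac12n^2$ [3] | $\left(\frac12-\frac1{\sqrt{12}}\right)n^2$ |
| $p(n,4)$ | $\left(\frac12-\frac1{\sqrt6}\right)n^2$ [6] | $\frac1{\sqrt{12}}n^2$ [6] | $\frac1{\sqrt{12}}n^2$ |

Table 1: Leading terms as $n\to\infty$. The parameter counts are lower bounds.

## B Proofs

**Proof of Proposition 1.** Since $\Phi$ is quadratic, $\sum_a\pm\Phi(h^a)$ is the image of $\sum_a\pm h^a\otimes h^a$ under a fixed linear map $S^2\mathcal S\to\mathcal K$. The latter tensor is a symmetric $m\times m$ matrix of rank at most $r$. Such matrices form a variety of dimension $\binom{m+1}2-\binom{m-r+1}2$. Under the hypothesis, this is less than $\dim\mathcal K$, so the image has measure zero.

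It follows that either $\nu(n)>m$ or $(m-\nu(n))^2\le2\binom{n+3}4$. Both cases give the stated bound. ∎

**Proof of Theorem 1.** Write $q=\sum_a\bar w_a\delta_{\bar h^a}$. Parametrize the moving weights as $w_a=\tau\bar w_ae^{\theta_a}$, and let $\zeta=(h^a,\theta_a)_{a\le r}$, with initial value $\zeta_0=(\bar h^a,0)_{a\le r}$. Then $A(q_t)=\tau A_1(\zeta)$, where $A_1$ is smooth, independent of $\tau$ and invertible at $\zeta_0$.

Choose $\eta>0$ such that $A_1$ is invertible on the closed ball of radius $\eta$ around $\zeta_0$. On this ball, (2) takes the form

$$\dot\zeta=\tau^{-1}X(\zeta)\,(R-\mu(q_t)),$$

where the linear map $X(\zeta)$ is smooth in $\zeta$ and independent of $\tau$ and $R$. Let $L>0$ bound its norm on the ball, and put $c=2L/\eta$.

As long as the solution stays in the ball,

$$\frac{d}{dt}\mu(q_t)=\sum_a\left(w_aJ_{h^a}\dot h^a+\dot w_a\Phi(h^a)\right)=A(q_t)u_t=R-\mu(q_t).$$

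Since $\mu(q_0)=0$, we get $R-\mu(q_t)=e^{-t}R$. The path therefore has length at most $L\|R\|/\tau<\eta/2$. So it never leaves the ball, exists for all time and converges. The limit has positive weights and embedding $R$.

In the time variable $s=1-e^{-t}$, the path solves $d\zeta/ds=X(\zeta)R/\tau$ on $[0,1]$. Its endpoint is thus a smooth function of $R$. ∎

**Proof of Proposition 2.** Since $\Phi(zz^\top)=0$, we have

$$\langle u,A(q_Z)u\rangle=\sum_{z\in Z}\|J_{zz^\top}^*u\|^2.$$

The symmetries of $u\in\mathcal K$ give $\langle u,J_h\xi\rangle=4\sum u_{ijkl}h_{ik}\xi_{jl}$ for $h,\xi\in\mathcal S$. In particular,

$$\langle u,J_{zz^\top}(yy^\top)\rangle=4F_u(z,y).$$

Hence $u\in\ker A(q_Z)$ implies $F_u(z,\cdot)=0$ for all $z\in Z$. The symmetries of $u$ also give $F_u(x,y)=F_u(y,x)$ and $F_u(x,x)=0$, so $F_u$ satisfies (3). Finally, $u\mapsto F_u$ is injective, because an algebraic curvature tensor is determined by its sectional curvatures. ∎

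**A remark on genericity.** Parametrize admissible subspaces of given codimensions by the coordinates of the points that cut them out. The points impose independent conditions on a nonempty Zariski-open set of parameters. On that set, directness of a sum of tensor products of the subspaces is a maximal rank condition, so it is Zariski open. One admissible example therefore proves the generic statement. Finitely many generic statements can be imposed at once, even when they share parameters.

**Proof of Lemma 1.** Put $t=3a-b$, so that $0\le t\le b$. For $i=1,2,3$, let $U_i\subset B_i$ be the span of the first $t$ variables.

We first show that generic $I_{13}$ and $I_{23}$ satisfy

$$(B_1\otimes I_{23})\cap(U_2\otimes I_{13})=0\quad\text{in }B_1\otimes B_2\otimes B_3.\tag{5}$$

Let $W\subset B_3$ be the span of $a$ variables, and take $I_{13}=B_1\otimes W$. The number of monomials of $B_2\otimes B_3$ outside $U_2\otimes W$ is

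$$b^2-ta=b^2-3a^2+ab\ge ab.$$

Let $I_{23}$ be spanned by $ab$ of them. The two spaces in (5) are then spanned by disjoint sets of monomials, which proves the claim.

Now fix admissible $I_{12},I_{13},I_{23}$ satisfying (5) and its two images under cyclic permutation of $1,2,3$. Split the variables of block $4$ into three equal groups, with spans $E_1,E_2,E_3$. With the index of $E$ taken modulo $3$, set

$$I_{i4}=(B_i\otimes E_i)\oplus(U_i\otimes E_{i-1}),\qquad i=1,2,3.$$

These spaces are spanned by monomials and have dimension $(b+t)b/3=ab$.

All three products in the lemma are graded by the variable taken from block $4$. It is therefore enough to check directness for the coefficient of each such variable. For a variable in $E_1$, the three coefficient spaces are

$$B_1\otimes I_{23},\qquad U_2\otimes I_{13},\qquad 0.$$

Their sum is direct by (5). The cyclic images of (5) handle $E_2$ and $E_3$. This gives one admissible example, and hence the lemma. ∎

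**Proof of Lemma 2.** Let $\mathcal L$ be a linear space of symmetric polynomials $F(x,y)$ of bidegree $(d,d)$. For $z\in\mathbb R^n$, define

$$\mathcal L(z)=\{F(z,\cdot):F\in\mathcal L\},\qquad \mathcal L_z=\{F\in\mathcal L:F(z,\cdot)=0\}.$$

Let $\delta(\mathcal L)=\max_z\dim\mathcal L(z)$. This maximum is attained on a nonempty Zariski-open set, and it is positive if $\mathcal L\ne0$.

Suppose $\mathcal L\ne0$, and let $z$ attain the maximum. Then $\dim\mathcal L_z=\dim\mathcal L-\delta(\mathcal L)$. We claim that $\delta(\mathcal L_z)<\delta(\mathcal L)$.

Choose $F_0\in\mathcal L$ with $F_0(z,\cdot)\ne0$. Then choose $y$ that attains $\delta(\mathcal L_z)$ and satisfies $F_0(z,y)\ne0$. By symmetry, every form in $\mathcal L_z(y)$ vanishes at $z$, while $F_0(y,\cdot)\in\mathcal L(y)$ does not. So $\mathcal L_z(y)$ is a proper subspace of $\mathcal L(y)$, which proves the claim.

Start with $\mathcal L=\mathrm{Rel}_d(Z)$. By (3), $\mathcal L_z=\mathrm{Rel}_d(Z\cup\{z\})$. Add maximizing points one at a time until the space is zero. The successive drops in dimension are strictly decreasing positive integers. If $k$ points are added, then $k(k+1)/2\le\dim\mathrm{Rel}_d(Z)$. ∎

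**Proof of Theorem 2.** The set $\{e_i+e_j:i\le j\}$ has $I_2=0$, so we may assume that $n$ is large.

*Choice of the block size.* Start from $(b,a)=(3,1)$ and iterate $(b,a)\mapsto(2b+3a,\ b+2a)$. Every pair obtained satisfies

$$b^2-3a^2=6,\qquad 3\mid b,\qquad 3a\ge b,$$

and each step multiplies $b$ by a factor between $2$ and $4$. Choose a pair with $n^{1/5}\le b\le4n^{1/5}$. Lemma 1 applies to it, and $a/b=1/\sqrt3-O(b^{-2})$. Form $M=\lfloor n/b\rfloor$ blocks of $b$ variables, leaving fewer than $b$ variables over.

*The particles.* First take the points $e_k+e_l$, $k\le l$, for which $k,l$ lie in the same block or at least one of them is left over. There are at most $2nb$ such points, and they include every $2e_k$. A quadric vanishes on them exactly when it lies in $\bigoplus_{i<j}B_i\otimes B_j$.

Next, for each pair of blocks $i<j$, add $b^2-ab$ generic points supported on those two blocks. They constrain only the component in $B_i\otimes B_j$. The resulting set $Z_0$ satisfies

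$$I_2(Z_0)=\bigoplus_{i<j}I_{ij},$$

where the $I_{ij}$ are generic admissible spaces of dimension $ab$. In particular, the conclusion of Lemma 1 holds for every four blocks. Moreover,

$$|Z_0|\le2nb+\frac{n^2}2\left(1-\frac ab\right)=\kappa n^2+O\!\left(nb+\frac{n^2}{b^2}\right).$$

*The remaining relations.* The multiplication map $S^2I_2(Z_0)\to P_4$ preserves the degree in each block, so its kernel splits by multidegree. In a multidegree involving four different blocks, the kernel is zero by Lemma 1.

All other multidegrees come from products of $I_{ij}$ and $I_{kl}$ with $\{i,j\}\cap\{k,l\}\ne\emptyset$. There are at most $M^3$ such pairs, and each contributes dimension at most $b^4$ to $S^2I_2(Z_0)$. Hence

$$\dim\mathrm{Rel}_2(Z_0)\le M^3b^4\le n^3b.$$

Lemma 2 now gives a set $Z$ with $\mathrm{Rel}_2(Z)=0$ and

$$|Z|\le\kappa n^2+O\!\left(nb+\frac{n^2}{b^2}+\sqrt{n^3b}\right)=\kappa n^2+O(n^{8/5}).\qquad∎$$

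For Theorem 4 we need a version of Lemma 1 with $2d$ blocks.

**Lemma 3 (Complementary Products).** *For each $d$-subset $S$ of $\{1,\dots,2d\}$, let $\sigma_S\in[0,1]$ be rational. Suppose that*

$$\sum_{\{S,S^c\}}\sigma_S\sigma_{S^c}\le1,\tag{6}$$

*where the sum is over unordered complementary pairs. There is a positive integer $N$ with the following property. Whenever all $\dim B_i$ are multiples of $N$, the numbers $\sigma_S\dim B_S$ are integers, and generic admissible spaces $I_S\subset B_S$ of these dimensions make the sum $\sum_{\{S,S^c\}}I_S\otimes I_{S^c}$ direct.*

**Proof.** Call $S$ *fractional* if $0<\sigma_S<1$. We use induction on the number of fractional sets.

Suppose that no two fractional sets intersect. Disjoint $d$-subsets are complementary, so all terms of (6), except possibly one, equal $0$ or $1$. By (6), at most one term is nonzero, and the sum of spaces is trivially direct.

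Otherwise, let $S\ne S'$ be fractional sets with a common element $v$. They are not complementary, so the left side of (6) is an affine function of $(\sigma_S,\sigma_{S'})$. Choose a nonzero rational direction in this plane along which it is constant. Move in each of the two opposite directions until a coordinate reaches $0$ or $1$. This gives

$$\sigma=\theta\sigma'+(1-\theta)\sigma'',\qquad\theta\in(0,1)\cap\mathbb Q,$$

where $\sigma'$ and $\sigma''$ are rational, satisfy (6) and have fewer fractional sets. They agree with $\sigma$ on all sets that avoid $v$.

Let $N',N''$ be the integers given by induction, and let $N$ be $N'N''$ times the denominator of $\theta$. Split the variables of block $v$ in proportions $\theta$ and $1-\theta$, so that $B_v=B_v'\oplus B_v''$. Apply the inductive hypothesis to $\sigma'$ with $B_v'$ and to $\sigma''$ with $B_v''$.

For $T\not\ni v$, the spaces $I_T$ have the same dimension in both problems. By genericity we may choose them to be the same. For $T\ni v$, set $I_T=I_T'\oplus I_T''$. This space has dimension $\sigma_T\dim B_T$. It is admissible, being cut out by the two sets of points extended by zeros.

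In each product $I_T\otimes I_{T^c}$, exactly one factor involves block $v$. So the product splits along $B_v'\oplus B_v''$ into the corresponding products of the two smaller problems. The sum is direct in each part, and hence direct. The remark on genericity completes the induction. ∎

**Proof of Theorem 4.** The upper bounds follow from (4).

For the lower bounds we use the argument of [7]. Suppose $\mathrm{Rel}_d(Z)=0$. Let $f_1,\dots,f_s$ be a basis of $I_d(Z)$, and put $f=\sum_if_i^2$. If $f=\sum_{j=1}^pg_j^2$, then every $g_j$ vanishes on $Z$, so $g_j\in I_d(Z)$. Since there are no quadratic relations,

$$\sum_jg_j\otimes g_j=\sum_if_i\otimes f_i.$$

Comparing ranks gives $p\ge s$. Thus

$$\mathrm{Rel}_d(Z)=0\quad\Longrightarrow\quad p(n,2d)\ge\dim I_d(Z).\tag{7}$$

For $d=2$, Theorem 2 gives $\dim I_2(Z)\ge m-|Z|\ge n^2/\sqrt{12}-O(n^{8/5})$, as required.

For general $d$, fix a rational $\sigma>0$ with $\frac12\binom{2d}d\sigma^2\le1$. Let $b$ be the integer given by Lemma 3 when all $\sigma_S=\sigma$, and form $M=\lfloor n/b\rfloor$ blocks of size $b$. Implied constants below may depend on $d$ and $\sigma$.

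Call a monomial of degree $d$ *transversal* if it takes one variable from each of $d$ different blocks. There are $O(n^{d-1})$ other monomials. For each of them, choose $O(1)$ points in the coordinate subspace of its variables that force a form of degree $d$ to vanish on that subspace. Transversal monomials vanish on all these subspaces. So the chosen points cut out exactly the span of the transversal monomials.

For each $d$-set $S$ of blocks, add $(1-\sigma)b^d$ generic points supported on those blocks. The resulting set $Z_0$ satisfies

$$I_d(Z_0)=\bigoplus_SI_S,\qquad \dim I_d(Z_0)=\sigma b^d\binom Md=\frac{\sigma}{d!}\,n^d+O(n^{d-1}).$$

By Lemma 3, there are no relations in multidegrees involving $2d$ different blocks. The other multidegrees of $S^2I_d(Z_0)$ have total dimension $O(n^{2d-1})$. Lemma 2 therefore removes all relations by adding $O(n^{d-1/2})$ points, and each point lowers $\dim I_d$ by at most one. By (7),

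$$\liminf_{n\to\infty}\frac{p(n,2d)}{n^d}\ge\frac{\sigma}{d!}.$$

As $\sigma$ increases to $\left(\frac12\binom{2d}d\right)^{-1/2}$, the right side tends to $\sqrt{2/(2d)!}$. ∎
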